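\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{condition}{Condition}
\newtheorem{conjecture}{Conjecture}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbQ}{\mathbb{Q}}
\newcommand{\Adv}{\mathrm{Adv}}
\newcommand{\Aut}{\mathrm{Aut}}
\newcommand{\Test}{\mathrm{Test}}
\newcommand{\cF}{\mathcal{F}}

\title{Optimal low-degree tests need not be efficient:\\ the algorithmic reach of almost orthonormal bases}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Carpentier, Giancola, Giraud and Verzelen constructed a polynomial basis that is almost orthonormal for latent graph models with weak signal. For testing one planted model against another, it gives a nearly optimal low-degree polynomial in closed form, which they proposed as a guide to optimal polynomial-time algorithms.

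We determine when this last step is possible. The answer depends on one explicit index $w$ of the parameters. Under their signal condition, a large low-degree advantage always yields an accurate test in time $n^{w+O(1)}$. Conversely, assume that planted cliques of size $o(\sqrt n)$ cannot be detected in polynomial time. Whenever $w$ and the degree diverge, we construct two block models that satisfy their general assumptions and are separated by a single signed motif count, but on which every polynomial-time test is asymptotically no better than guessing. Almost every cubic graph can serve as the motif, and its size may grow arbitrarily slowly. The exponent $w$ is also nearly optimal, unless planted dense subgraphs can be detected much faster than is currently known.
\end{abstract}

\section{Introduction}

Low-degree (LD) polynomials are used in two ways in the study of statistical-computational gaps~\cite{Wein}. When all polynomials of degree $O(\log n)$ fail at a task, this is read as evidence of hardness. When one of them succeeds, it serves as a blueprint for an algorithm. The second use needs an argument, because a polynomial of degree $D$ can have $n^{\Theta(D)}$ monomials.

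Carpentier, Giancola, Giraud and Verzelen~\cite{CGGV} developed a method that addresses both uses for \emph{complex testing}, where both hypotheses contain a planted structure. Their basis is indexed by small graphs, called templates, and is almost orthonormal under the null. A nearly optimal polynomial can then be written down, and its largest coefficients indicate which motifs should be counted \cite[Section~4.3]{CGGV}. In their examples, counting edges suffices. We ask whether the method yields efficient tests throughout the regime where the basis is almost orthonormal.

We work in the independent sampling model of~\cite{CGGV}. Fix $q\in(0,1/2]$, $\lambda>0$ and $k\in[n]$. Let $\mathcal M$ be the set of symmetric matrices $\Theta\in\{0,\lambda\}^{n\times n}$ with at most $k$ non-zero entries per row. Under $\bbP_\Theta$, the labels $z_1,\ldots,z_n$ are independent and uniform on $[n]$. Given the labels, the edge indicators $Y^\star_{ij}$, $i<j$, are independent with
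\[
\bbP_\Theta[Y^\star_{ij}=1\mid z]=q+\Theta_{z_iz_j}\enspace.
\]
The class $\mathcal M$ contains the hidden subclique, block and seriation matrices of~\cite{CGGV}, the last with $k+1$ in place of $k$. We write $Y_{ij}=Y^\star_{ij}-q$ and $\bar q=q(1-q)$. Their signal condition is assumed throughout.

\begin{condition}[\texttt{Signal}]\label{cond}
The integer $D\geq3$ satisfies
\[
\frac kn\vee\frac{\lambda k}{\sqrt{nq}}\vee\frac\lambda q\leq D^{-c_0}\enspace,
\]
where $c_0\geq9$ is the numerical constant of Proposition~\ref{prop:ortho}.
\end{condition}

Given $\Theta^0,\Theta^1\in\mathcal M$, we test $\bbP_0=\bbP_{\Theta^0}$ against $\bbP_1=\bbP_{\Theta^1}$. The \emph{risk} of a test is the sum of its two error probabilities, so that guessing has risk $1$. The LD advantage is
\[
\Adv_{\leq D}=\sup_{\deg f\leq D}\frac{\E_1[f]}{\sqrt{\E_0[f^2]}}\enspace.
\]
Our results are expressed through
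\begin{equation}\label{eq:w}
a=\frac{\lambda k}{\sqrt{n\bar q}}\ ,\qquad b=\frac{\lambda}{\sqrt{\bar q}}\ ,\qquad \mu=a\wedge b\ ,\qquad w=\frac{\log n}{\log(1/\mu)}\enspace.
\end{equation}
Condition~\ref{cond} gives $a\vee b\leq D^{-8}$. Under this condition, $w\to\infty$ exactly when $\lambda=n^{-o(1)}$ and $k=n^{1/2+o(1)}$.

\paragraph{Our contributions.}
\begin{enumerate}
\item For every pair in $\mathcal M$, a diverging advantage yields a test with vanishing risk in time $n^{w+O(1)}$ (Theorem~\ref{thm:algo}). The proposal of~\cite{CGGV} therefore succeeds whenever $w$ is bounded.
\item Our main result is that it cannot be extended further. Under the planted clique conjecture, as soon as $w$ and $D$ diverge, there are pairs in $\mathcal M$ for which one motif count has vanishing risk while every polynomial-time test has risk $1-o(1)$ (Theorem~\ref{thm:main} and Corollary~\ref{cor:dicho}).
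\item Replacing the exponent $w$ by $w^{1-\epsilon}$ would substantially improve on the known algorithms for planted dense subgraph (Theorem~\ref{thm:exponent}).
\end{enumerate}

\paragraph{A glimpse at the reduction.}
For a connected graph $G$, we build two models that differ, at lowest degree, only in the expected count of $G$. Each model has $K$ small communities. Suppose that a test $A_G$ distinguishes them. We let the unknown clique of a planted clique instance play the role of one community. Switching the type of this community changes the mean output of $A_G$ by about $1/K$, which gives a statistic $f_G$ of the instance.

When $G$ is sparse, $f_G$ is too weak to detect the clique. However, we show that the statistics $f_G$ add up in $L^2$ like orthogonal functions, \emph{whatever the tests $A_G$ are}. There are superexponentially many cubic graphs on $s$ nodes, whereas the weakness of each $f_G$ is only exponential in $s$ at clique size $\sqrt n$. Averaging over $G$ thus gives a statistic whose planted mean is much larger than its null norm, even below $\sqrt n$. A reverse hypercontractive inequality turns this statistic into a test.

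\subsection{Related literature}

\paragraph{Optimal motifs and complex testing.}
Against an Erd\H os--R\'enyi null, a short list of motifs is known to be optimal at constant degree for planted subgraphs~\cite{YZZ} and for several families of block models~\cite{BaBr}. For counting communities, LD thresholds were obtained in~\cite{Rush} and made sharp in~\cite{Skeja}, where unicyclic motifs suffice. Bresler and Jiang~\cite{BJ} derived detection-recovery gaps by reductions to problems with a modified null. Those lower bounds support LD predictions of hardness, whereas our problems are easy for LD polynomials. The counterexamples of~\cite{BHJK,Mao} go the other way: there, LD polynomials fail and an algorithm succeeds. Planted clique just below $\sqrt n$ is itself a candidate for a separation in our direction, but it violates Condition~\ref{cond}.

\paragraph{Hardness of counting motifs.}
Exact subgraph counting is hard on average under fine-grained assumptions~\cite{BBB,DLV}. Closest to our lower bound, Kunisky and Mao~\cite{KM} show that the statistics attached to sufficiently rich graph families detect cliques of size $n^{1/2-\epsilon}$, so that these polynomials should be hard to evaluate. Such results concern the evaluation of a given statistic. They leave open that a testing problem solved by this statistic has a different and faster solution. Our lower bound applies to all tests, including those that barely beat guessing.

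\paragraph{Techniques.}
The communities are copies of the graphs of Cai, F\"urer and Immerman~\cite{CFI}, and the parity argument for their homomorphism counts is due to Roberson~\cite{Rob}. That densities of connected graphs can be varied independently goes back to~\cite{ELS}. Building on~\cite{HiSh}, Nagda and Raghavendra~\cite{NR} amplify a distinguisher for planted clique by applying an operator that is diagonal in the Fourier basis and then rounding. We follow this outline. The new ingredient is to combine tests for many different problems and to prove that they are nearly orthogonal. Our rounding uses a case of reverse hypercontractivity~\cite{Borell,MOS}. The algorithm uses color coding~\cite{AYZ}, which was applied to LD polynomials in~\cite{HoSt}.

\subsection{Organization of the manuscript}
Section~\ref{s:setting} recalls the basis and states the hardness assumption. Section~\ref{s:algo} gives the algorithmic result. The hard problems are built in Section~\ref{s:construct}, and the lower bounds are stated in Section~\ref{s:main}. They all follow from one reduction, proved in Section~\ref{s:core}. Section~\ref{s:disc} discusses their scope. The remaining proofs are in the appendices.

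\section{Setting}\label{s:setting}

\subsection{The almost orthonormal basis}

A \emph{template} is an isomorphism class of non-empty graphs without isolated nodes. We write $v(G)$ and $e(G)$ for its numbers of nodes and edges, $\mathcal G_{\leq D}$ for the set of templates with at most $D$ edges, and $(n)_v=n!/(n-v)!$. For an injective map $\pi:V(G)\to[n]$, let $P_{G,\pi}=\prod_{uu'\in E(G)}Y_{\pi(u)\pi(u')}$. If $G_1,\ldots,G_r$ are the connected components of $G$, the basis element of~\cite{CGGV} is
\[
\Psi_G=\frac1{\sqrt{\mathbb V(G)}}\sum_\pi\prod_{l=1}^r\big(P_{G_l,\pi}-\E_\Theta[P_{G_l,\pi}]\big)\ ,\qquad \mathbb V(G)=(n)_{v(G)}|\Aut(G)|\,\bar q^{\,e(G)}\enspace.
\]
For connected $G$, this is the centered and normalized signed count of $G$.

\begin{proposition}[from {\cite[Theorem A.1]{CGGV}}]\label{prop:ortho}
There is a numerical constant $c_0\geq 9$ such that, under Condition~\ref{cond} and for every $\Theta\in\mathcal M$, the Gram matrix of $(1,(\Psi_G)_{G\in\mathcal G_{\leq D}})$ in $L^2(\bbP_\Theta)$ has its eigenvalues in $[1/2,3/2]$.
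\end{proposition}

The hypotheses of the cited theorem are checked in Appendix~\ref{app:algo}. In a testing problem, $\Psi_G$ always refers to $\Theta^0$. Since disjoint components are independent,
\begin{equation}\label{eq:alpha}
\alpha_G:=\E_1[\Psi_G]=\sqrt{\frac{(n)_{v(G)}}{|\Aut(G)|\,\bar q^{\,e(G)}}}\ \prod_{l=1}^r\big(\E_1[P_{G_l,\pi}]-\E_0[P_{G_l,\pi}]\big)\enspace.
\end{equation}
The nearly optimal polynomial of~\cite{CGGV} is $f^*=1+\sum_{G\in\mathcal G_{\leq D}}\alpha_G\Psi_G$.

\subsection{The hardness assumption}

Tests are randomized and non-uniform: they may depend arbitrarily on $n$ and on the two hypotheses. Arithmetic operations and Bernoulli draws have unit cost. Rounding to polynomially many bits would have a negligible effect on our procedures.

Let $\bbQ$ be the Erd\H os--R\'enyi law on $[n]$ with density $q_0\in(0,1/2]$. For $\eta\in(0,1]$, let $\bbQ_m$ be the law obtained by drawing a uniform set $S$ of $m$ nodes and raising the edge probability inside $S$ to $q_0+\eta(1-q_0)$. The case $\eta=1$ is planted clique. We use its conjectured hardness up to size $o(\sqrt n)$, as in~\cite{BrBr}.

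\begin{conjecture}[$\mathrm{PC}(q_0)$]
Let $\eta=1$ and $m_n=o(\sqrt n)$. For every sequence of polynomial-time tests of $\bbQ$ against $\bbQ_{m_n}$, the lower limit of the risk is positive.
\end{conjecture}

\section{From the advantage to an algorithm}\label{s:algo}

\begin{theorem}\label{thm:algo}
There is a numerical constant $C$ such that the following holds under Condition~\ref{cond}. Given the parameters and any $\Theta^0,\Theta^1\in\mathcal M$, one can compute in time $n^{w+C}$ a test whose risk is at most $10/(\log\Adv_{\leq D}-1)$, provided that $\log\Adv_{\leq D}>1$.
\end{theorem}

The proof, in Appendix~\ref{app:algo}, shows that the only templates that matter become forests after the removal of at most $w$ nodes. In particular, the time is polynomial if $\lambda\leq n^{-\epsilon}$ or if $k\notin[n^{1/2-\epsilon},n^{1/2+\epsilon}]$.

\section{Testing problems driven by a single template}\label{s:construct}

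\subsection{Two graphs with matching densities}

Let $G$ be a connected template with node set $[s]$ and $d\geq s$ edges. For $c\in\{0,1\}$, put $\varepsilon_1=2c-1$ and $\varepsilon_u=1$ for $u\geq2$. The graph $H_c=H_c(G)$ has $h=s2^{s-1}$ nodes, namely the pairs
\[
(u,\sigma)\in[s]\times\{-1,1\}^s\quad\text{such that}\quad\prod_{u':\,uu'\in E(G)}\sigma_{u'}=\varepsilon_u\enspace.
\]
Two nodes $(u,\sigma)$ and $(u',\sigma')$ are adjacent if $uu'\in E(G)$ and $\sigma_{u'}=\sigma'_u$.

Let $t(F,H)$ be the probability that a uniformly random map $V(F)\to V(H)$ is a homomorphism, and define
\[
\Delta_G(F)=t(F,H_1(G))-t(F,H_0(G))\enspace.
\]

\begin{lemma}\label{lem:graph}
Let $F$ be a template and let $j=e(F)-d$.
\begin{enumerate}
\item We have $\Delta_G(F)\geq0$, with equality unless $j\geq0$ and $v(F)\geq s$.
\item If $j=0$, then $\Delta_G(F)=2^{1-d}s^{-s}|\Aut(G)|\,\mathbf 1\{F=G\}$.
\item If $j\geq0$, then, summing over all connected templates $G$ with $s$ nodes and $d$ edges,
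\[
\sum_G\frac{\Delta_G(F)}{|\Aut(G)|}\leq2^{1-d}s^{-s}(d+1)^{3j}\enspace.
\]
\end{enumerate}
\end{lemma}

The third part is the source of the near orthogonality mentioned in the introduction.

\subsection{The two hypotheses}

We call $(s,d,T)$ \emph{admissible} if
\[
3\leq s\leq d\leq D\wedge(w/6)\quad\text{and}\quad1\leq T\leq d^d\enspace.
\]
The number $T$ will be the signal-to-noise ratio of the motif count. Define
\begin{equation}\label{eq:param}
\kappa=\sqrt n\,T^{-1/s}\ ,\qquad \ell=h\Big\lfloor\frac{\mu\kappa}h\Big\rfloor\ ,\qquad\rho=\Big(\frac{\ell}{s\sqrt n}\Big)^s\Big(\frac b2\Big)^d\ ,\qquad K=\Big\lceil\frac T\rho\Big\rceil\enspace.
\end{equation}

\begin{lemma}\label{lem:param}
For an admissible triple, we have $n\geq D^{48d}$, $\kappa\geq n^{1/3}$, $\mu\kappa/2\leq\ell\leq k$, $K\ell\leq n/2$, $KT\leq n$ and $T\leq K\rho\leq2T$.
\end{lemma}

Split the first $K\ell$ indices of $[n]$ into $K$ blocks of size $\ell$. In each block, assign $\ell/h$ indices to each node of $H_c(G)$. Set $\Theta^c_{ij}=\lambda$ if $i$ and $j$ lie in the same block and are assigned to adjacent nodes, and $\Theta^c_{ij}=0$ otherwise. Both matrices belong to $\mathcal M$, so the basis is almost orthonormal under both hypotheses. We denote the resulting testing problem by $\Test(G,T)$.

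\begin{proposition}\label{prop:easy}
In $\Test(G,T)$, we have $\Adv_{\leq d-1}=1$. At degree $d$, the polynomial $f^*$ equals $1+\alpha_G\Psi_G$, with $\alpha_G\geq T$. Thresholding $\Psi_G$ gives a test with risk at most $12/T^2$, and $\Adv_{\leq D}\geq T/2$.
\end{proposition}

So the method of~\cite{CGGV} singles out the motif $G$, and counting $G$ does solve the problem. The three statements of this section are proved in Appendix~\ref{app:construct}.

\section{Main computational lower bounds}\label{s:main}

\subsection{No polynomial-time test}

\begin{theorem}\label{thm:main}
Fix $C>0$. In each case below, there is $s_0$ such that the conclusion holds for all $s\geq s_0$ and all parameters satisfying Condition~\ref{cond} and $d\leq D\wedge(w/6)$.
\begin{enumerate}
\item Assume $\mathrm{PC}(1/2)$. Let $s$ be even, $d=3s/2$ and $T=s^{s/30}$. For all but a fraction $s^{-s/5}$ of the connected cubic templates $G$ on $s$ nodes, every test for $\Test(G,T)$ running in time $n^C$ has risk larger than $1-1/T$.
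\item Assume $\mathrm{PC}(1/20)$. Let $G$ be the complete graph on $s$ nodes, $d=\binom s2$ and $T=2^{d/10}$. Every test for $\Test(G,T)$ running in time $n^C$ has risk larger than $1-1/T$.
\end{enumerate}
\end{theorem}

Some exceptions are unavoidable in the first case, since cubic graphs of bounded treewidth can be counted by color coding. Combining Theorems~\ref{thm:algo} and~\ref{thm:main} gives a dichotomy.

\begin{corollary}\label{cor:dicho}
Consider any sequence of parameters satisfying Condition~\ref{cond} with $D\to\infty$.
\begin{enumerate}
\item If $w$ is bounded, every sequence of pairs in $\mathcal M$ with $\Adv_{\leq D}\to\infty$ admits a polynomial-time test with vanishing risk.
\item If $w\to\infty$ and $\mathrm{PC}(1/2)$ holds, there is a sequence of pairs in $\mathcal M$ for which $\Adv_{\leq D}\to\infty$ and one signed motif count has vanishing risk, but every polynomial-time test has risk at least $1-o(1)$. The size of the motif can diverge arbitrarily slowly.
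\end{enumerate}
\end{corollary}

For example, take $q=1/2$, $k=\lfloor\sqrt n\rfloor$, $D=\lfloor\log n\rfloor$ and $\lambda=D^{-c_0}/2$. Then $s$ can be of order $\log n/\log\log n$, so that $T\geq n^{c'}$ for some constant $c'>0$. A polynomial of degree $o(\log n)$ gives risk $O(n^{-2c'})$, while every polynomial-time test has risk at least $1-n^{-c'}$.

\subsection{The exponent}

The next statement is a reduction and involves no conjecture.

\begin{theorem}\label{thm:exponent}
Fix $\epsilon\in(0,1)$. Let $s$ be large enough, $d=s\lceil\log s\rceil\leq D\wedge(w/6)$ and $\eta=d^{-1/2+\epsilon/4}$. Suppose that, for every connected template $G$ with $s$ nodes and $d$ edges, $\Test(G,s)$ can be solved with risk at most $1/2$ in time $n^{d^{1-\epsilon}}$. Then, for $q_0=1/2$ and some $m\leq2\sqrt n$, one can test $\bbQ$ against $\bbQ_m$ with risk at most $1/10$ in time $n^{\eta^{-2+\epsilon}}$.
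\end{theorem}

To our knowledge, the best algorithms for this planted dense subgraph problem enumerate $\eta^{-2}$ nodes of the hidden set, up to a logarithmic factor, in the spirit of~\cite{AKS,DKWB}. The same scale $\eta^{-2}$ appears as the degree in the recovery lower bounds of~\cite{SW}. Now take $s$ large and fixed, $n\to\infty$, $q=1/2$, $D=d$, $k=\lceil\sqrt n\rceil$ and $\lambda=n^{-1/(6d)}/2$. Then $w=6d$ and $\Adv_{\leq D}\geq s/2$. A version of Theorem~\ref{thm:algo} with exponent $w^{1-2\epsilon}+C$ would therefore beat this scale.

\section{Core of the proof: the reduction}\label{s:core}

In this section, either $\eta=1$, or $q_0=1/2$ and $\eta\geq1/D$. Put
\[
\gamma=\frac\eta3\sqrt{\frac{1-q_0}{q_0}}\geq\frac1{3D}\enspace.
\]

\begin{theorem}\label{thm:red}
Let $(s,d,T)$ be admissible. Let $\cF$ be a set of connected templates, each with $s$ nodes, $d$ edges and at most $M$ automorphisms. Suppose that, for each $G\in\cF$, a test $A_G$ solves $\Test(G,T)$ with risk at most $1-1/T$. Let $R\in[1,n]$ satisfy
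\begin{equation}\label{eq:R}
R\leq\frac{\sqrt{|\cF|}\;\gamma^d}{2^{s+2}\,T^3M}\enspace.
\end{equation}
Then there is a test, making $O(n^7)$ calls to the $A_G$ and $O(n^{10})$ other operations, whose risk for $\bbQ$ against $\bbQ_m$ is at most $12/R$ for some $m\leq2\kappa$.
\end{theorem}

\begin{proof}
We let each $A_G$ first relabel its input uniformly at random. This does not change its risk.

\medskip\noindent{\bf Step 0: The embedding.}
Let $x=(x_{ij})$ be the adjacency matrix of a graph on $[n]$, and write
\[
\chi_{ij}(x)=\frac{x_{ij}-q_0}{\sqrt{q_0(1-q_0)}}\enspace.
\]
For $G\in\cF$ and $c\in\{0,1\}$, we generate a random graph $Y^{G,c}(x)$ as follows.
\begin{enumerate}
\item Draw $J$ uniformly in $[K]$. Give type $1$ to the groups $1,\ldots,J-1$, type $c$ to group $J$, and type $0$ to the groups $J+1,\ldots,K$.
\item Independently, each node joins group $J$ with probability $\ell/\kappa$, each other group with probability $\ell/n$, and no group otherwise. A node in a group of type $c'$ receives a uniform label in $V(H_{c'}(G))$.
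\item Call a pair of nodes \emph{active} if they are in the same group and have adjacent labels. Connect the pairs $ij$ independently, with probability $q+\lambda\chi_{ij}(x)/\gamma$ for an active pair in group $J$, $q+\lambda$ for any other active pair, and $q$ for the remaining pairs.
\end{enumerate}
These are valid probabilities. Indeed, $\ell/\kappa\leq\mu\leq 1/2$ and $K\ell/n\leq1/2$, while $\lambda|\chi_{ij}(x)|/\gamma\leq3\lambda/\eta\leq3D\lambda\leq q$. Averaging over the embedding and the randomness of the tests, define
\[
f_G(x)=\E\big[A_G(Y^{G,1}(x))\big]-\E\big[A_G(Y^{G,0}(x))\big]\ ,\qquad f=\frac1{|\cF|}\sum_{G\in\cF}f_G\ ,\qquad\delta=\frac1{KT}\geq\frac1n\enspace.
\]
The function $f$ takes values in $[-1,1]$ and is invariant under relabeling of the nodes.

Let $X$ be the observed instance. Let $X'$ be obtained by keeping each entry of $X$ with probability $1/3$ and otherwise replacing it by an independent Bernoulli$(q_0)$ variable. If $X\sim\bbQ$, then $X'\sim\bbQ$. If $X$ is planted on $S$, then, given $S$, the entries of $X'$ are independent and
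\begin{equation}\label{eq:mean:entry}
\E[\chi_{ij}(X')\mid S]=\gamma\,\mathbf 1\{i,j\in S\}\enspace.
\end{equation}

\medskip\noindent{\bf Step 1: The mean of $f$ under the planted law.}
For this step, let $S$ contain each node independently with probability $\kappa/n$. Condition on $S$, $J$, the groups and the labels. Each entry of $Y^{G,c}(X')$ uses only the corresponding entry of $X'$, so these entries are independent. By~\eqref{eq:mean:entry}, their law is the one obtained by removing from group $J$ the nodes outside $S$ and giving probability $q+\lambda$ to all remaining active pairs.

After this removal, each node belongs to group $J$ with probability $(\ell/\kappa)(\kappa/n)=\ell/n$, as for the other groups. Let $\bbP^{(j)}$ be the model of Section~\ref{s:construct} in which the first $j$ blocks use $H_1(G)$ and the others use $H_0(G)$. We have shown that, given $J$, the graph $Y^{G,c}(X')$ has law $\bbP^{(J-1+c)}$. Since $\bbP^{(0)}=\bbP_0$ and $\bbP^{(K)}=\bbP_1$, the average over $J$ telescopes:
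\[
\E[f_G(X')]=\frac{\E_1[A_G]-\E_0[A_G]}K\geq\delta\enspace.
\]
By invariance, $\E[f(X')\mid S]$ depends only on $|S|$. Moreover, $|f|\leq 1$ and $\bbP[|S|>2\kappa]\leq\exp(-\kappa/3)\leq\delta/2$, by the Chernoff bound and Lemma~\ref{lem:param}. Hence there is $m\leq2\kappa$ such that
\begin{equation}\label{eq:mean}
\E[f(X')\mid S]\geq\delta/2\quad\text{whenever }|S|=m\enspace.
\end{equation}

\medskip\noindent{\bf Step 2: The norm of $f$ under the null.}
We identify a set $F$ of pairs in $[n]$ with the graph it spans, and write
\[
\chi_F(x)=\prod_{ij\in F}\chi_{ij}(x)\ ,\qquad\phi_F(y)=\prod_{ij\in F}\frac{y_{ij}-q}{\sqrt{\bar q}}\enspace.
\]
These are orthonormal bases for the Erd\H os--R\'enyi laws with densities $q_0$ and $q$, respectively.

Fix $G$. Let $O$ be the set of nodes that joined a group other than $J$. Let $\omega$ record $J$, the set $O$, the groups and labels of its nodes, and the output entries on all pairs that meet $O$. The law of $\omega$ depends neither on $c$ nor on $x$. Given $\omega$, the nodes outside $O$ belong to group $J$ independently with probability
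\[
\tau=\frac{\ell/\kappa}{1-(K-1)\ell/n}\leq\frac{2\ell}\kappa\leq1\enspace.
\]
Given $\omega$, the probability that $A_G$ outputs $1$ is a $[0,1]$-valued function of the entries on the pairs that avoid $O$. Expand it as $\sum_F\widehat A_{G,\omega}(F)\phi_F$, with zero coefficients when $F$ meets $O$. Parseval's identity gives $\sum_F\widehat A_{G,\omega}(F)^2\leq1$. By Jensen's inequality, the averages $\widehat A_G(F)=\E_\omega[\widehat A_{G,\omega}(F)]$ satisfy
\begin{equation}\label{eq:parseval}
\sum_F\widehat A_G(F)^2\leq1\enspace.
\end{equation}

Suppose that $F$ avoids $O$. Given the groups and labels, $\phi_F$ has mean zero unless all pairs of $F$ are active in group $J$. With $\beta=b/\gamma$, it follows that
\[
\E\big[\phi_F(Y^{G,c}(x))\mid\omega\big]=\beta^{e(F)}\,\tau^{v(F)}\,t(F,H_c(G))\,\chi_F(x)\enspace.
\]
Subtracting the cases $c=1$ and $c=0$, we obtain the Fourier expansion
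\[
f_G=\sum_{F\neq\emptyset}\widehat A_G(F)\,\nu_G(F)\,\chi_F\ ,\qquad\nu_G(F)=\beta^{e(F)}\tau^{v(F)}\Delta_G(F)\geq0\enspace.
\]
We have $\beta(d+1)^3\leq3D\cdot D^{-8}\cdot8D^3\leq1$ and $\tau\leq 1$. The first and third parts of Lemma~\ref{lem:graph} then give, for every $F$,
\[
\sum_{G\in\cF}\nu_G(F)\leq\nu:=\beta^d\tau^s2^{1-d}s^{-s}M\enspace.
\]
We apply the Cauchy--Schwarz inequality to the sum over $G$, separately for each $F$, and then use~\eqref{eq:parseval}:
\[
\E_\bbQ[f^2]=\frac1{|\cF|^2}\sum_F\Big(\sum_G\widehat A_G(F)\nu_G(F)\Big)^2\leq\frac{\nu^2}{|\cF|^2}\sum_F\sum_G\widehat A_G(F)^2\leq\frac{\nu^2}{|\cF|}\enspace.
\]
Since $\tau^s\leq2^sT(\ell/\sqrt n)^s$, we have $\nu\leq2^{s+1}TM\gamma^{-d}\rho$. Since $K\rho\leq2T$, this yields $\nu/\delta\leq2^{s+2}T^3M\gamma^{-d}$. By~\eqref{eq:R}, we conclude that
\begin{equation}\label{eq:norm}
\E_\bbQ[f^2]\leq\delta^2/R^2\enspace.
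\end{equation}

\medskip\noindent{\bf Step 3: From moments to a test.}
The mean in~\eqref{eq:mean} could be carried by a rare event, so we do not threshold $f$ itself. We use
\[
U(X)=\E[f(X')^2\mid X]
\]
together with the following inequality, proved at the end of the section.

\begin{lemma}\label{lem:reverse}
Let $(X_i,X_i')$, $i\leq N$, be independent pairs of finitely valued random variables such that
\[
\bbP[X_i=x,X'_i=x']\geq\tfrac12\,\bbP[X_i=x]\,\bbP[X_i'=x']\quad\text{for all }i,x,x'\enspace.
\]
Then $\E[\psi_1(X)^2\psi_2(X')^2]\geq\E[\psi_1(X)]^2\,\E[\psi_2(X')]^2$ for all real functions $\psi_1,\psi_2$.
\end{lemma}

Condition on a set $S$ of size $m$, and let us check the hypothesis. For a pair not contained in $S$, it holds with $2/3$ in place of $1/2$. For a pair inside $S$ with $\eta=1$, the entry of $X$ is constant. For a pair inside $S$ with $q_0=1/2$, each value of the entry of $X'$ has conditional probability at least $1/3$ and marginal probability at most $2/3$.

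Let $\theta=\delta^2/R$ and $p=\bbP[U(X)\leq2\theta\mid S]$. The lemma with $\psi_1=\mathbf 1\{U\leq2\theta\}$ and $\psi_2=f$, together with~\eqref{eq:mean}, gives
\[
2\theta p\geq\E\big[\mathbf 1\{U(X)\leq2\theta\}f(X')^2\mid S\big]\geq p^2\delta^2/4\enspace.
\]
Hence $\bbQ_m[U\leq2\theta]\leq8/R$. Under the null, \eqref{eq:norm} and Markov's inequality give $\bbQ[U\geq\theta/2]\leq2/R$.

It remains to estimate $U(X)$. Draw $X'$. Choosing $G$ uniformly in $\cF$ and computing $A_G(Y^{G,1}(X'))-A_G(Y^{G,0}(X'))$ gives an unbiased estimate of $f(X')$. The product of two independent such estimates, for the same $X'$, lies in $[-1,1]$ and has mean $U(X)$ given $X$. Let $\widehat U$ be the average of $\lceil4R/\theta^2\rceil=O(n^7)$ independent repetitions. By Chebyshev's inequality, $|\widehat U-U|\geq\theta/2$ has probability at most $1/R$. The test $\mathbf 1\{\widehat U\geq\theta\}$ therefore has risk at most $(2+8+2)/R$.
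\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:reverse}]
First let $N=1$. The claim is trivial if one of the two means vanishes, so we rescale both to $1$. By assumption, the joint law is the average of the product of its marginals and of another coupling of these marginals. Let $r$ be the covariance of $\psi_1$ and $\psi_2$ under this coupling, and let $\sigma_1,\sigma_2$ be their standard deviations, so that $|r|\leq\sigma_1\sigma_2$. Under the coupling, the mean of $\psi_1^2\psi_2^2$ is at least $(1+r)^2$. Under the product law, it equals
\[
(1+\sigma_1^2)(1+\sigma_2^2)\geq(1+\sigma_1\sigma_2)^2\geq(1-r)^2\enspace.
\]
The average of the two bounds is $1+r^2\geq1$.

For general $N$, condition on the last pair and apply the induction hypothesis. Then apply the case $N=1$ to the functions $\E[\psi_1(X)\mid X_N]$ and $\E[\psi_2(X')\mid X'_N]$.
\end{proof}

\section{Discussion}\label{s:disc}

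\subsection{Scope of the lower bounds}

Our results contradict no theorem of~\cite{CGGV}. They delimit the algorithmic use of the basis over the class $\mathcal M$, and the hard matrices are built for this purpose. They are not the three specific models studied there.

Theorem~\ref{thm:main} assumes hardness of planted clique at size $o(\sqrt n)$, which is stronger than hardness at size $n^{1/2-\epsilon}$. A polynomial-time reduction from the latter problem is unlikely. Indeed, $D^{48d}\leq n$ forces $d=O(\log n/\log\log n)$, so brute force solves our problems in time $n^{o(\log n)}$. Cliques of size $n^{1/2-\epsilon}$ are conjectured to need time $n^{\Omega(\log n)}$~\cite{MRS}.

\subsection{Open directions}

\begin{itemize}
\item We only treat independent sampling. For the permutation sampling scheme of~\cite{CGGV}, the embedding would have to impose exact label counts inside an unknown clique.
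\item At density $1/2$, the reduction needs superexponentially many motifs. It says nothing about planar motifs such as grids. We do not know whether $\Test(G,T)$ is hard for every $G$ of large treewidth.
\end{itemize}

\begin{thebibliography}{99}\small
\bibitem{AKS} N. Alon, M. Krivelevich and B. Sudakov. Finding a large hidden clique in a random graph. \emph{Random Structures \& Algorithms}, 1998.
\bibitem{AYZ} N. Alon, R. Yuster and U. Zwick. Color-coding. \emph{Journal of the ACM}, 1995.
\bibitem{BaBr} K. Bangachev and G. Bresler. Graph quasirandomness for hypothesis testing of stochastic block models. arXiv:2504.17202.
\bibitem{BBB} E. Boix-Adser\`a, M. Brennan and G. Bresler. The average-case complexity of counting cliques in Erd\H os--R\'enyi hypergraphs. \emph{FOCS}, 2019.
\bibitem{Borell} C. Borell. Positivity improving operators and hypercontractivity. \emph{Mathematische Zeitschrift}, 1982.
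\bibitem{BrBr} M. Brennan and G. Bresler. Optimal average-case reductions to sparse PCA: from weak assumptions to strong hardness. arXiv:1902.07380.
\bibitem{BJ} G. Bresler and T. Jiang. Detection-recovery and detection-refutation gaps via reductions from planted clique. arXiv:2306.17719.
\bibitem{BHJK} R.-D. Buhai, J.-T. Hsieh, A. Jain and P. Kothari. The quasi-polynomial low-degree conjecture is false. \emph{FOCS}, 2025.
\bibitem{CFI} J.-Y. Cai, M. F\"urer and N. Immerman. An optimal lower bound on the number of variables for graph identification. \emph{Combinatorica}, 1992.
\bibitem{CGGV} A. Carpentier, S. M. Giancola, C. Giraud and N. Verzelen. Low-degree lower bounds via almost orthonormal bases. arXiv:2509.09353.
\bibitem{DLV} M. Dalirrooyfard, A. Lincoln and V. Vassilevska Williams. New techniques for proving fine-grained average-case hardness. arXiv:2008.06591.
\bibitem{DKWB} Y. Ding, D. Kunisky, A. Wein and A. Bandeira. Subexponential-time algorithms for sparse PCA. \emph{Foundations of Computational Mathematics}, 2024.
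\bibitem{ELS} P. Erd\H os, L. Lov\'asz and J. Spencer. Strong independence of graphcopy functions. In \emph{Graph Theory and Related Topics}, 1979.
\bibitem{HiSh} S. Hirahara and N. Shimizu. Planted clique conjectures are equivalent. \emph{STOC}, 2024.
\bibitem{HoSt} S. Hopkins and D. Steurer. Efficient Bayesian estimation from few samples: community detection and related problems. \emph{FOCS}, 2017.
\bibitem{KM} D. Kunisky and S. Mao. Improved polynomial-time algorithms for detecting and recovering planted $\Theta(\sqrt n)$-cliques. arXiv:2609.24780.
\bibitem{MRS} P. Manurangsi, A. Rubinstein and T. Schramm. The strongish planted clique hypothesis and its consequences. arXiv:2011.05555.
\bibitem{Mao} S. Mao. The polynomial-time low-degree conjecture is false. arXiv:2607.20318.
\bibitem{MOS} E. Mossel, K. Oleszkiewicz and A. Sen. On reverse hypercontractivity. \emph{Geometric and Functional Analysis}, 2013.
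\bibitem{NR} A. Nagda and P. Raghavendra. On optimal distinguishers for planted clique. arXiv:2505.01990.
\bibitem{Rob} D. Roberson. Oddomorphisms and homomorphism indistinguishability over graphs of bounded degree. arXiv:2206.10321.
\bibitem{Rush} C. Rush, F. Skerman, A. Wein and D. Yang. Is it easier to count communities than find them? arXiv:2212.10872.
\bibitem{Skeja} A. Skeja, D. Guti\'errez Espinoza, F. Skerman and A. Wein. Sharp low-degree thresholds for planted-vs-planted testing. arXiv:2606.05266.
\bibitem{SW} Y. Sohn and A. Wein. Sharp phase transitions in estimation with low-degree polynomials. arXiv:2502.14407.
\bibitem{Wein} A. Wein. Computational complexity of statistics: new insights from low-degree polynomials. arXiv:2506.10748.
\bibitem{YZZ} X. Yu, I. Zadik and P. Zhang. Counting stars is constant-degree optimal for detecting any planted subgraph. \emph{COLT}, 2024.
\end{thebibliography}

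\appendix

\section{Proofs for the construction}\label{app:construct}

\subsection{Proof of Lemma~\ref{lem:graph}}

Write $v=v(F)$.

\medskip\noindent{\bf Step 1: A formula for $\Delta_G(F)$.}
Give each node $x$ of $F$ an independent uniform label $(\varphi(x),\sigma^x)$ in $V(H_c)$. For the labels to form a homomorphism, $\varphi$ must be a homomorphism from $F$ to $G$. The edge $xy$ is then preserved with indicator $(1+\sigma^x_{\varphi(y)}\sigma^y_{\varphi(x)})/2$. Expanding the product over the edges gives
\[
t(F,H_c)=s^{-v}2^{-d-j}\sum_{\varphi}\ \sum_{B\subset E(F)}\ \prod_{x\in V(F)}\E\Big[\prod_{y:\,xy\in B}\sigma^x_{\varphi(y)}\ \Big|\ \varphi\Big]\enspace,
\]
where $\varphi$ ranges over the homomorphisms from $F$ to $G$.

Fix $(\varphi,B)$. For a neighbor $u'$ of $\varphi(x)$, let $n_x(u')$ be the number of $y$ with $xy\in B$ and $\varphi(y)=u'$. The factor of $x$ is $1$ if all the $n_x(u')$ are even. It is $\varepsilon_{\varphi(x)}$ if they are all odd, in which case we call $x$ \emph{odd}. It is zero otherwise.

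Suppose that no factor vanishes. For $uu'\in E(G)$, the number of edges of $B$ mapped onto $uu'$ has the same parity as the number of odd nodes in $\varphi^{-1}(u)$. The same holds for $u'$. Since $G$ is connected, this parity is common to all fibers and all edges of $G$. We call the pair $(\varphi,B)$ \emph{odd} if this parity is odd. Odd pairs contribute $2c-1$, and all other contributions are independent of $c$. If $N(F,G)$ is the number of odd pairs, then
\begin{equation}\label{eq:Delta}
\Delta_G(F)=2^{1-d-j}s^{-v}N(F,G)\enspace.
\end{equation}

\medskip\noindent{\bf Step 2: Structure of odd pairs.}
For an odd pair, every edge of $G$ is the image of an edge of $B$. Hence $|B|\geq d$ and $j\geq0$. Every fiber $\varphi^{-1}(u)$ contains an odd node, whose degree is at least that of $u$. The other $v-s$ nodes have degree at least one. Summing the degrees gives $2(d+j)\geq2d+v-s$, so that
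\[
s\leq v\leq s+2j\enspace.
\]
This proves the first part. If $j=0$, then $v=s$, the map $\varphi$ is an isomorphism and $B=E(F)$. Conversely, every such pair is odd. This proves the second part.

\medskip\noindent{\bf Step 3: Summing over $G$.}
For an odd pair, $\varphi$ is surjective on nodes and on edges. The partition of $V(F)$ into fibers thus determines the template $G$, as the quotient of $F$. It determines $\varphi$ up to $|\Aut(G)|$ choices. Choosing one representative per part and assigning the other nodes, we see that the number of partitions is at most
\[
\binom vss^{v-s}\leq(s+1)^{v-s}s^{v-s}\leq(d+1)^{2j}s^{v-s}\enspace.
\]
The complement of $B$ has at most $j$ edges, so there are at most $2^j\binom{d+j}j\leq2^j(d+1)^j$ choices of $B$. Therefore
\[
\sum_G\frac{N(F,G)}{|\Aut(G)|}\leq2^j(d+1)^{3j}s^{v-s}\enspace,
\]
and the third part follows from~\eqref{eq:Delta}.\qed

\subsection{Proof of Lemma~\ref{lem:param}}

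We have $n=\mu^{-w}\geq\mu^{-6d}\geq D^{48d}$. It follows that $T\leq n^{1/48}$, $\mu\geq n^{-1/18}$ and $h\leq4^s\leq n^{1/24}$. Hence $\kappa\geq\mu\kappa\geq n^{1/3}\geq h$, which gives $\mu\kappa/2\leq\ell\leq\mu\kappa$. Also, $k=\sqrt n\,a/b\geq\mu\sqrt n\geq\ell$.

Since $\rho\leq1\leq T$, we have $T\leq K\rho\leq2T$. Using $s\leq d$, $T\leq d^d$ and $8d^3\leq D^8\leq1/\mu$, we get
\[
K\leq2T^2\Big(\frac{2s}\mu\Big)^s\Big(\frac2\mu\Big)^d\leq(8d^3)^d\mu^{-2d}\leq\mu^{-3d}\leq\sqrt n\enspace.
\]
Thus $K\ell\leq\mu n\leq n/2$ and $KT\leq n$.\qed

\subsection{Proof of Proposition~\ref{prop:easy}}

For a connected template $F$, the conditional mean of $P_{F,\pi}$ given $z$ vanishes unless all its labels fall in one block. Therefore
\[
\E_c[P_{F,\pi}]=K(\ell/n)^{v(F)}\lambda^{e(F)}\,t(F,H_c)\enspace.
\]
Expectations factor over connected components. By Lemma~\ref{lem:graph}, all multilinear monomials of degree less than $d$ have the same mean under both hypotheses. Since the entries take two values, the same holds for all polynomials of degree less than $d$, and $\Adv_{\leq d-1}=1$.

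By~\eqref{eq:alpha} and Lemma~\ref{lem:graph}, $\alpha_F=0$ for every template $F\neq G$ with at most $d$ edges, whereas
\[
\alpha_G=2K\rho\sqrt{|\Aut(G)|\,(n)_s/n^s}\geq T\enspace.
\]
Here we used $(n)_s/n^s\geq1-s^2/n\geq1/4$.

As $G$ is connected, $\Psi_G-\alpha_G$ is the basis element attached to $\Theta^1$. By Proposition~\ref{prop:ortho}, $\Psi_G$ has variance at most $3/2$ under both hypotheses. Chebyshev's inequality at the threshold $\alpha_G/2$ gives risk at most $12/T^2$. Taking $f=\Psi_G$ gives $\Adv_{\leq D}\geq T/2$.\qed

\section{Proofs of the lower bounds}

\subsection{Proof of Theorem~\ref{thm:main}}

We first count cubic templates. For even $s\geq6$, take two disjoint labeled cycles of length $s/2$ and join them by one of the $(s/2)!$ perfect matchings. The result is connected and cubic. An isomorphism onto a given template determines the matching, and is itself determined by two walks with $s/2$ nodes in that template. Each template therefore arises at most $s^23^s$ times. For large $s$, there are at least $(s/2)!/(s^23^s)\geq s^{9s/20}$ connected cubic templates. Following a spanning tree shows that each has at most $s3^{s-1}\leq6^s$ automorphisms.

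Suppose that the first part fails for some $C$. Then there are parameters with $s\to\infty$ for which the set $\cF$ of cubic templates admitting a test with time $n^C$ and risk at most $1-1/T$ satisfies $|\cF|\geq s^{s/4}$. Since $n\geq D^{48d}$, we may assume that $n$ increases along this sequence. Apply Theorem~\ref{thm:red} with $q_0=1/2$ and $\eta=1$, so that $\gamma=1/3$. The right-hand side of~\eqref{eq:R} is at least
\[
\frac{s^{s/8}\,3^{-3s/2}}{2^{s+2}\,s^{s/10}\,6^s}=\frac{s^{s/40}}{4\,(12\cdot3^{3/2})^s}\longrightarrow\infty\enspace.
\]
Since $|\cF|\leq s^{2d}\leq n$, all the tests $A_G$ fit in one procedure of polynomial size. Along the sequence, we obtain polynomial-time tests with vanishing risk for cliques of size $m\leq2\sqrt n\,s^{-1/30}=o(\sqrt n)$. This contradicts $\mathrm{PC}(1/2)$.

For the second part, argue in the same way with $\cF$ reduced to the complete graph, $M=s!$ and $q_0=1/20$. Then $\gamma^2=19/9\geq2$, and the right-hand side of~\eqref{eq:R} is at least $2^{d/5}/(2^{s+2}s!)\to\infty$. The clique size is $m\leq2\sqrt n\,2^{-(s-1)/20}=o(\sqrt n)$.\qed

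\subsection{Proof of Corollary~\ref{cor:dicho}}

The first part follows from Theorem~\ref{thm:algo}. For the second, choose any even $s\to\infty$ with $3s/2\leq D\wedge(w/6)$. Let $C_n\to\infty$ slowly enough that $s\geq s_0(C_n)$. Take a non-exceptional template in the first part of Theorem~\ref{thm:main} with $C=C_n$, and apply Proposition~\ref{prop:easy}.\qed

\subsection{Proof of Theorem~\ref{thm:exponent}}

Let $\cF$ consist of all connected templates with $s$ nodes and $d$ edges. Fixing a spanning star and choosing the other edges, we find, as $s\to\infty$,
\[
|\cF|\geq\frac1{s!}\binom{\binom{s-1}2}{d-s+1}\geq d^{(1-o(1))d}\enspace.
\]
Take $T=s$, $M=s!=d^{o(d)}$ and $\gamma=\eta/3$. The right-hand side of~\eqref{eq:R} is at least $d^{(\epsilon/4-o(1))d}$, so Theorem~\ref{thm:red} applies with $R=120$ for large $s$. The resulting time is at most $n^{d^{1-\epsilon}+11}$. Finally, $d^{1-\epsilon}+11\leq d^{1-\epsilon+\epsilon^2/4}=\eta^{-2+\epsilon}$ for large $s$.\qed

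\section{Proofs of Proposition~\ref{prop:ortho} and Theorem~\ref{thm:algo}}\label{app:algo}

\subsection{Proof of Proposition~\ref{prop:ortho}}

Theorem~A.1 of~\cite{CGGV} concerns independent sampling with entries of $\Theta$ in $[0,\lambda]$. It assumes Condition~\ref{cond} with $c_0=8c_{\mathtt s}$, and two conditions called \texttt{C-Moment} and \texttt{C-Variance}. If $c_{\mathtt s}$ is large compared with the constants in these two conditions, it places the eigenvalues within $cD^{-c_{\mathtt s}/2}$ of $1$, where $c$ depends only on those constants. Both conditions hold with numerical constants as soon as, for all labeled templates with at most $D$ edges,
\begin{gather*}
0\leq\E[P_{G,\pi}]\leq\lambda^{e(G)}(k/n)^{\mathrm{rk}(G)}\ ,\qquad
0\leq\E[P_{G,\pi}P_{G',\pi'}]\leq\lambda^{e(G_\Delta)}\,\bar p^{\,e_\cap}\,(k/n)^{\mathrm{rk}(G_\Delta)}\ ,\\
\bar q^{\,e(G)}\leq\E[P_{G,\pi}^2]\leq(1+2D\lambda/q)\,\bar q^{\,e(G)}\enspace.
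\end{gather*}
Here $\mathrm{rk}$ is the number of edges in a spanning forest, and $\bar p=\bar q+\lambda(1-2q)$. The graph $G_\Delta$ consists of the edges that occur in exactly one of the two labeled templates, and $e_\cap$ counts those that occur in both.

Given $z$, the entries are independent, $Y_{ij}$ has mean $\Theta_{z_iz_j}\in\{0,\lambda\}$, and $Y_{ij}^2$ has mean in $[\bar q,\bar p]$. Reveal the labels along a spanning forest. Each of its edges meets a non-zero entry of $\Theta$ with conditional probability at most $k/n$, which proves the first two bounds. The third follows from $\bar p\leq\bar q(1+\lambda/q)$. It remains to take $c_{\mathtt s}$ large enough.\qed

\subsection{Proof of Theorem~\ref{thm:algo}}

\noindent{\bf Step 1: Reduction to connected templates.}
By \cite[Lemma~3.3]{CGGV}, the supremum defining $\Adv_{\leq D}$ may be restricted to the span of the basis. Proposition~\ref{prop:ortho} then gives $\Adv^2_{\leq D}\leq2(1+\sum_G\alpha_G^2)$.

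Suppose that $G$ has $j_F$ components isomorphic to each connected template $F$. Then $|\Aut(G)|=\prod_Fj_F!\,|\Aut(F)|^{j_F}$ and $(n)_{v(G)}\leq\prod_F(n)_{v(F)}^{j_F}$. By~\eqref{eq:alpha}, $\alpha_G^2\leq\prod_F\alpha_F^{2j_F}/j_F!$. Summing over the multiplicities yields
\begin{equation}\label{eq:exp}
\Adv^2_{\leq D}\leq2\exp\Big(\sum_{G\in\mathcal G_{\leq D}\text{ connected}}\alpha_G^2\Big)\enspace.
\end{equation}

\medskip\noindent{\bf Step 2: Discarding templates.}
For a connected template with $s$ nodes and $d\leq D$ edges, put $r_G=a^{s-1}b^{d-s+1}\leq D^{-8d}$ and $P_G=\sum_\pi P_{G,\pi}$. The first moment bound above gives
\begin{equation}\label{eq:first}
0\leq\E_c[P_G]/\sqrt{\mathbb V(G)}\leq\sqrt n\,r_G\quad\text{for }c=0,1\ ,\qquad\text{so that}\qquad\alpha_G^2\leq nr_G^2\enspace.
\end{equation}
Let $\mathcal L$ be the set of these templates with $r_G\geq1/n$, and let $\Sigma=\sum_{G\in\mathcal L}\alpha_G^2$. Any other connected template satisfies $\alpha_G^2\leq r_G\leq D^{-8d}$. There are at most $(d+1)^{2d}\leq D^{4d}$ connected templates with $d$ edges, so the discarded ones contribute at most $1$ to the sum in~\eqref{eq:exp}. Hence
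\[
\Sigma\geq2(\log\Adv_{\leq D}-1)\enspace.
\]
The statistic $g=\sum_{G\in\mathcal L}\alpha_G\Psi_G$ has mean $0$ under $\bbP_0$ and $\Sigma$ under $\bbP_1$. For connected $G$, the polynomial $\Psi_G-\alpha_G$ is the basis element attached to $\Theta^1$. By Proposition~\ref{prop:ortho}, the variance of $g$ is thus at most $3\Sigma/2$ under both hypotheses.

\medskip\noindent{\bf Step 3: Evaluating $g$.}
A template in $\mathcal L$ satisfies $D^{8d}\leq n$, and hence $s^s\leq D^{4d}\leq\sqrt n$. So $\mathcal L$ and the automorphism counts can be computed by brute force in time $n^{O(1)}$.

If $\mu=a$, then $r_G\geq1/n$ gives $s-1\leq w$. If $\mu=b$, it gives $d-s+1\leq w$, so at most $w$ edges lie outside a spanning tree. In both cases, removing at most $w$ nodes from $G$ leaves a forest. A sum, over all maps $V(G)\to[n]$, of a product of node and edge weights can then be computed in time $n^{w+O(1)}$: enumerate the images of the removed nodes and use dynamic programming on the forest. This gives $\E_0[P_{G,\pi}]$, $\E_1[P_{G,\pi}]$ and $\alpha_G$ exactly.

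To handle injectivity in $P_G$, color the nodes of $[n]$ independently and uniformly with the elements of $V(G)$. Let $\widehat P_G$ be $s^s$ times the sum of $P_{G,\pi}$ over the maps that send each $u$ to a node of color $u$. Such maps are injective, and $\widehat P_G$ is computed as above. Its mean given $Y$ is $P_G$. Since all the terms $\E_c[P_{G,\pi}P_{G,\pi'}]$ are non-negative, \eqref{eq:first} and Proposition~\ref{prop:ortho} give
\[
\E_c[\widehat P_G^2]\leq s^{2s}\,\E_c[P_G^2]\leq n(n+3/2)\,\mathbb V(G)\leq2n^2\,\mathbb V(G)\enspace.
\]
Replace each $P_G$ in $g$ by an average over $2n^2$ colorings, drawn independently for the different templates. The resulting statistic $\widehat g$ satisfies $\E[\widehat g\mid Y]=g$ and $\E_c[(\widehat g-g)^2]\leq\Sigma$. Its variance is at most $5\Sigma/2$ under both hypotheses. By Chebyshev's inequality, the test $\mathbf 1\{\widehat g\geq\Sigma/2\}$ has risk at most $20/\Sigma\leq10/(\log\Adv_{\leq D}-1)$.\qed

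\end{document}
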